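\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title{CONTROL SETS AND PERIODIC ORBITS NEAR A HOMOCLINIC LOOP: A SHORT PROOF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Planar control-affine systems are considered whose drift undergoes a nondegenerate homoclinic bifurcation and whose linearization at the saddle is controllable. By a theorem of Colonius, Hasan, and Rokni Lamouki, controlled periodic orbits exist arbitrarily close to the homoclinic loop for parameters at which the drift has no periodic or homoclinic orbit near the loop. We obtain the controlled orbits and the control set containing them from one application of the implicit function theorem. The rank, inner pair, and chain transitivity assumptions of the original are not needed. The parameter interval necessarily depends on the control range. The same method gives their two families of control sets under rank and inner pair conditions. For the family around the loop we use the inner pair condition at the bifurcation value and, to show that it shrinks to a maximal chain transitive loop, the boundedness of one member. An example shows that neither condition can be omitted.\medskip

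\noindent\textbf{MSC 2020:} 93B05, 93C15, 34C37, 37G15

\section{Introduction}

When the controls of a nonlinear system are small, the states that can be steered to one another are typically found near the recurrent motions of the drift. They form the control sets, whose theory is developed in Colonius and Kliemann \cite{CK}. This paper gives short direct proofs for the behavior of control sets and controlled periodic orbits when the drift passes through a homoclinic bifurcation.

Bloch and Marsden \cite{BM} use controls to keep trajectories near a homoclinic orbit for long times. H\"ackl and Schneider \cite{HS} determine control sets in the unfolding of a Takens--Bogdanov point, and Colonius, Fabbri, Johnson, and Spadini \cite{CFJS} apply a Melnikov method to control flows. Homoclinic bifurcations in dimensions two and three are treated by Colonius, Hasan, and Rokni Lamouki \cite{CHR}, whose results are our subject. For the uncontrolled equation we refer to Kuznetsov \cite{Kuz} and to \cite{ALGM,SSTC}.

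The systems in question are
\begin{equation}\label{sys}
\dot x(t)=f_0(\alpha,x(t))+\sum_{i=1}^m u_i(t)f_i(\alpha,x(t)),\qquad u(t)\in\rho U,
\end{equation}
on $\R^d$, with parameters $\alpha\in\R$ and $\rho>0$. The maps $f_i$ are smooth, $U\subset\R^m$ is compact and convex with $0\in\inter U$, and solutions are assumed to exist for all times. For $\alpha=0$ the drift $f_0$ has an orbit $\Gamma_0$ homoclinic to an equilibrium $x_0$.

The main result, \cite[Theorem 4.9]{CHR}, concerns a nondegenerate planar bifurcation with controllable linearization at $x_0$. It provides controlled periodic orbits close to $\Gamma_0\cup x_0$ on the side of the bifurcation where no limit cycle is born. The only proof known to us is the original one. It combines the approximation of chain transitive sets by control sets \cite[Corollary 4.7.2]{CK}, a semicontinuity theorem of Colonius and Lettau \cite{CL} together with a refinement drawn from its proof, the transfer of that theorem to local control sets, and the uniqueness theorem for local control sets of Colonius and Spadini \cite{CS}.

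Our proof (Theorem \ref{main}, based on Lemmas \ref{set}--\ref{spread}) needs none of these results. By the implicit function theorem, any two points of a fixed neighborhood $V$ of $x_0$ can be joined for all small $\alpha$. An uncontrolled arc along $\Gamma_0$ starts and ends in $V$, and joining its ends gives the periodic orbit. The argument dispenses with three hypotheses of \cite{CHR}: the global accessibility rank condition, the inner pair condition, and the maximal chain transitivity of the loop. Two further lemmas give a self-contained proof for the two families of control sets in \cite[Theorem 4.1]{CHR}.

Our statements differ from the printed ones in three respects, each of which is forced. In the main theorem the interval of parameters $\alpha$ depends on $\rho$, as it does in the proof in \cite{CHR}; see Remark \ref{quant}. In the theorem on the two families, the inner pair condition is also required at $\alpha=0$, where the proof in \cite{CHR} uses it. Finally, the control sets around the loop are shown to shrink to it provided that one of them is bounded. Section \ref{example} gives counterexamples without the last two conditions. The main theorem needs neither as an assumption.

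The tools are classical. Lemma \ref{linear} is the linearization test for local controllability, cf.\ Lee and Markus \cite{LM}, with a parameter carried along. Transporting controllability along a periodic orbit, as in Lemma \ref{spread}, appears for instance in Yang \cite{Yang}. Lemma \ref{krener} uses the construction of Krener \cite{Kre} and the idea of normal reachability of Sussmann \cite{Sus} and Grasse \cite{Gra}. Lemma \ref{shrink} adapts Malkin's total stability argument and the chain argument behind \cite[Section 4.7]{CK}. Our contribution is the reduction to these elementary facts.

Section \ref{bif} records what is used about the uncontrolled equation. Section \ref{sets} proves the lemmas on control sets, and Section \ref{results} applies them in dimensions two and three. The example follows in Section \ref{example}, and Section \ref{end} concludes.

\medskip\noindent\textbf{Notation.} We write $d_H$ for the Hausdorff distance, $\mathbf B(x,\delta)$ for an open ball, and $K:=\Gamma_0\cup\{x_0\}$ for the loop. The measurable controls with values in $\rho U$ form the set $\cU^\rho$. Solutions of \eqref{sys} are denoted by $\varphi^\alpha(t,x,u)$, and $\psi^\alpha(t,x):=\varphi^\alpha(t,x,0)$. Results of \cite{CHR} are numbered as in the arXiv version.

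\section{Homoclinic bifurcation of the uncontrolled equation}\label{bif}

This section concerns $\dot x=f_0(\alpha,x)$. Here $x_0$ is hyperbolic, and $x_\alpha$ denotes its continuation. The facts quoted serve to identify the limit cycles and the parameters for which there are none.

\subsection{The planar case}

Let $x_0$ be a saddle, and let the saddle quantity $\sigma_0$ be the sum of its eigenvalues. On a short segment transverse to $\Gamma_0$ near $x_0$, choose a coordinate $\xi$ that vanishes on the local stable manifold of $x_\alpha$ and is positive on the side whose orbits follow $\Gamma_0$ after passing the saddle. The split function $\beta=\beta(\alpha)$ is the coordinate at which the unstable separatrix following $\Gamma_0$ first meets the segment. The following is the theorem of Andronov and Leontovich; see \cite[Theorem 6.1 and its proof]{Kuz} or \cite[Chapter 13]{SSTC}.

\begin{theorem}\label{AL}
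Let $d=2$, $\sigma_0\ne0$, and $\beta'(0)\ne0$. There are $\bar\alpha>0$ and a neighborhood $U_0$ of $K$ such that, for $|\alpha|<\bar\alpha$, the function $\beta$ is strictly monotone, $x_\alpha$ is the only equilibrium in $U_0$, and the following holds.

(i) If $\sigma_0\beta<0$, then $U_0$ contains exactly one periodic orbit $L_\beta$. It is asymptotically stable in forward time if $\sigma_0<0$ and in backward time if $\sigma_0>0$, and $L_\beta\to K$ as $\beta\to0$.

(ii) If $\sigma_0\beta>0$, then $U_0$ contains no periodic and no homoclinic orbit.
\end{theorem}

The absence of homoclinic orbits is often left implicit, so we recall the reason. The two separatrices that do not follow $\Gamma_0$ leave $U_0$, and so do the orbits through points with $\xi<0$. On $\xi>0$ the return map is increasing, with limit $\beta$ as $\xi\downarrow0$. Hence for $\beta\ne0$ the unstable separatrix cannot reach $\xi=0$ within $U_0$.

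\subsection{The three-dimensional case}\label{three}

Let $x_0$ have a simple positive eigenvalue and two eigenvalues with negative real parts. Now $\sigma_0$ is the sum of the positive eigenvalue and the larger of these real parts. Shilnikov's theorems \cite[Theorems 6.3--6.5]{Kuz} cover a saddle with $\sigma_0\ne0$ and a saddle-focus with $\sigma_0<0$, under the genericity conditions listed there. They give a neighborhood of $K$ which, for small $\alpha\neq0$, contains exactly one periodic orbit $L_\beta$ for one sign of the split function and none for the other sign. Moreover, $L_\beta\to K$ as $\beta\to0$. The cycle is asymptotically stable if $\sigma_0<0$ and of saddle type if $\sigma_0>0$.

\section{Control sets and their dependence on the parameters}\label{sets}

In this section $d$ is arbitrary, and fixed parameters are dropped from the notation. Put
\begin{gather*}
\cO^{\alpha,\rho,+}(x):=\{\varphi^\alpha(t,x,u)\mid t\ge0,\ u\in\cU^\rho\},\\
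C^{\alpha,\rho}(x):=\{y\mid y\in\cO^{\alpha,\rho,+}(x)\text{ and }x\in\cO^{\alpha,\rho,+}(y)\}.
\end{gather*}
The sets $C(x)$ are the classes of an equivalence relation, and they increase with $\rho$. Any two distinct points of a class lie on a periodic trajectory contained in that class.

\begin{definition}\label{def}
A \emph{control set} is a set $D$ that is maximal with the following two properties: (i) from every $x\in D$ some trajectory remains in $D$ for all $t\ge0$; (ii) $D\subset\cl\cO^+(x)$ for every $x\in D$. It is \emph{invariant} if $\cl D=\cl\cO^+(x)$ for every $x\in D$.
\end{definition}

\begin{lemma}\label{set}
If $x\in\inter C(x)$, then $x$ lies in exactly one control set $D(x)$, and $C(x)\subset D(x)\subset\cl C(x)$.
\end{lemma}

\begin{proof}
The set $C(x)$ has properties (i) and (ii). By continuous dependence on initial values, the relation $z\in\cl\cO^+(y)$ is transitive. Hence the union $D(x)$ of all sets that contain $x$ and satisfy (i) and (ii) again satisfies them, and it is the only control set containing $x$. A point $y\in D(x)$ can be steered into $\inter C(x)$, and so can all points near $y$. Among these, the points of $\cO^+(x)$ belong to $C(x)$, and they accumulate at $y$.
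\end{proof}

We call $x$ a \emph{robust point} for $(\alpha_0,\rho)$ if there are an open neighborhood $V$ of $x$ and $\varepsilon>0$ with
\begin{equation}\label{robust}
q\in\cO^{\alpha,\rho,+}(p)\quad\text{for all }p,q\in V\text{ and }|\alpha-\alpha_0|<\varepsilon.
\end{equation}

\begin{lemma}\label{linear}
Let $f_0(0,x_0)=0$, and suppose that the linearization
\begin{equation}\label{lin}
\dot y=D_xf_0(0,x_0)\,y+\sum_{i=1}^m v_i(t)f_i(0,x_0)
\end{equation}
is controllable. Then $x_0$ is a robust point for $(0,\rho)$, for every $\rho>0$. Given $\delta>0$, one can choose $V$ and $\varepsilon$ so that the trajectories from $p$ to $q$ stay in $\mathbf B(x_0,\delta)$.
\end{lemma}

\begin{proof}
Choose continuous controls $v^1,\dots,v^d$ on $[0,1]$ that steer \eqref{lin} from $0$ to the standard basis vectors. For small $c\in\R^d$ the control $u_c:=\sum_jc_jv^j$ takes values in $\rho U$. The map
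\[
E(\alpha,p,c):=\varphi^\alpha(1,p,u_c)
\]
is $C^1$, with $E(0,x_0,0)=x_0$ and $D_cE(0,x_0,0)=I$. By the implicit function theorem, $E(\alpha,p,c)=q$ has a continuous solution $c(\alpha,p,q)$ near $(0,x_0,x_0)$ that vanishes at this point. This gives \eqref{robust}. As $(\alpha,p,q)\to(0,x_0,x_0)$, the corresponding trajectories converge uniformly to the constant $x_0$.
\end{proof}

\begin{lemma}\label{spread}
Let $x$ be a robust point for $(\alpha_0,\rho)$. Let $Q$ be a compact set such that, for every $z\in Q$, both half-orbits of $z$ under $\psi^{\alpha_0}$ come arbitrarily close to $x$. Then $Q$ has a neighborhood $N$ with $N\subset C^{\alpha,\rho}(x)\subset D^{\alpha,\rho}(x)$ for all $\alpha$ near $\alpha_0$.
\end{lemma}

\begin{proof}
Take $V$ and $\varepsilon$ from \eqref{robust}. Since $V\subset C^{\alpha,\rho}(x)$, Lemma \ref{set} applies. Consider the pairs $(\alpha,z)$ with $|\alpha-\alpha_0|<\varepsilon$ for which both half-orbits of $z$ under $\psi^\alpha$ meet $V$. Each such pair satisfies $z\in C^{\alpha,\rho}(x)$. The pairs form an open set containing the compact set $\{\alpha_0\}\times Q$, and hence a product neighborhood of it.
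\end{proof}

These three lemmas suffice for the main theorem. The next two are used for the two families of control sets.

The \emph{rank condition} holds at $(\alpha,x)$ if the Lie algebra generated by $f_0(\alpha,\cdot),\dots,f_m(\alpha,\cdot)$ spans $\R^d$ at $x$. This is an open condition in $(\alpha,x)$. The \emph{inner pair condition} holds at $(\alpha,x)$ if for every $\rho>0$ there is $T>0$ with $\psi^\alpha(T,x)\in\inter\cO^{\alpha,\rho,+}(x)$.

\begin{lemma}\label{krener}
Let $x$ be an equilibrium or a periodic point of $\psi^{\alpha_0}$ at which the rank condition and the inner pair condition hold. Then $x$ is a robust point for $(\alpha_0,\rho)$, for every $\rho>0$.
\end{lemma}

\begin{proof}
The maps $\psi^{\alpha_0}(t,\cdot)$, $t\ge0$, are homeomorphisms taking $\cO^+(x)$ into itself, and the orbit of $x$ returns to $x$. Thus $x\in\inter\cO^+(x)$. Let $W\subset\cO^+(x)$ be an open neighborhood of $x$ on which the rank condition holds.

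Call the vector fields $f_0+\sum_iw_if_i$ with constant $w\in\rho U$ admissible, and take them at $\alpha_0$ unless indicated. Let $k\ge0$ be maximal such that, for some admissible $X_1,\dots,X_k$, the map
\[
F(t_1,\dots,t_k):=e^{-t_kX_k}\circ\dots\circ e^{-t_1X_1}(x)
\]
has rank $k$ at a point $t^*$ with positive coordinates and $y:=F(t^*)\in W$. A neighborhood of $t^*$ is mapped onto a $k$-dimensional submanifold of $W$. Every admissible field $X$ is tangent to it, since otherwise composing with $e^{-sX}$ for small $s>0$ would increase $k$. The Lie algebra is then tangent to it as well, so $k=d$.

Put $G^\alpha_t:=e^{t_1X_1^\alpha}\circ\dots\circ e^{t_dX_d^\alpha}$. Differentiating $G^{\alpha_0}_t(F(t))=x$ shows that $t\mapsto G^{\alpha_0}_t(y)$ has rank $d$ at $t^*$. Since $y\in W$, there are $\tau\geq0$ and $u\in\cU^\rho$ with $y=\varphi^{\alpha_0}(\tau,x,u)$. The $C^1$ map
\[
E(\alpha,p,c):=G^\alpha_{t^*+c}\bigl(\varphi^\alpha(\tau,p,u)\bigr)
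\]
has values in $\cO^{\alpha,\rho,+}(p)$ for small $c$. At $(\alpha_0,x,0)$ it equals $x$ and $D_cE$ is invertible. The implicit function theorem gives \eqref{robust}.
\end{proof}

Finally we fix $\alpha$ and let $\rho\to0$. By Gronwall's inequality,
\begin{equation}\label{gron}
\sup_{u\in\cU^\rho}\|\varphi(t,z,u)-\psi(t,z)\|\to0\quad\text{uniformly for $(t,z)$ in compact sets.}
\end{equation}
An $(\varepsilon,T)$-chain is a sequence $z_0,\dots,z_n$, $n\ge1$, with $\|\psi(t_j,z_j)-z_{j+1}\|<\varepsilon$ for some times $t_j>T$. As in \cite{CHR}, an invariant set $M$ is \emph{chain transitive} if any two of its points are joined by $(\varepsilon,T)$-chains in $M$ for all $\varepsilon,T>0$.

\begin{lemma}\label{shrink}
Let $Q$ be a compact invariant set of $\psi$ and $x\in Q$. Suppose that $Q\subset\inter C^\rho(x)$ for all $\rho>0$. Then $\bigcap_{\rho>0}D^\rho(x)=Q$ in each of the following cases:

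(i) $Q$ is asymptotically stable in forward or in backward time;

(ii) $Q$ is a maximal chain transitive set, and $D^\rho(x)$ is bounded for some $\rho$.

\noindent If $Q$ is asymptotically stable in forward time, then $D^\rho(x)$ is invariant for small $\rho$.
\end{lemma}

\begin{proof}
Write $C^\rho=C^\rho(x)$. By Lemma \ref{set} it suffices to show that $M:=\bigcap_\rho\cl C^\rho$ equals $Q$.

(i) Time reversal does not change $C^\rho$, so we may assume forward stability. Let $W$ be an open neighborhood of $Q$ in its domain of attraction. Choose a compact neighborhood $N$ of $Q$ with $\psi(t,N)\subset W$ for $t\ge0$, and $T>0$ with $\psi(T,N)\subset\inter N$. For small $\rho$, \eqref{gron} shows that all trajectories from $N$ stay in $W$ on $[0,T]$ and are in $N$ at time $T$. By induction, $C^\rho\subset\cO^{\rho,+}(x)\subset W$. As $W$ can be arbitrarily small, $M=Q$. Moreover, the uncontrolled orbit of every point of $W$ enters $\inter C^\rho$. Hence $\cO^{\rho,+}(x)=C^\rho$, which gives the invariance.

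(ii) For small $\rho$ the sets $\cl C^\rho$ are compact and nested, so they converge to $M$ in the Hausdorff distance. Let $y,z\in M$. They lie on a periodic trajectory in $C^\rho$ up to errors tending to $0$ with $\rho$. By \eqref{gron}, $\psi(t,y)\in M$ for every $t\in\R$, so $M$ is invariant. Given $\varepsilon$ and $T$, follow this trajectory from near $y$ to near $z$, adding periods until the duration exceeds $T$. Cut the arc into pieces with durations in $(T,2T]$. Replace its end points by $y$ and $z$, and the cutting points by nearest points of $M$. For small $\rho$, \eqref{gron} shows that the result is an $(\varepsilon,T)$-chain in $M$. Thus $M\supset Q$ is chain transitive, and $M=Q$ by maximality.
\end{proof}

\section{Control sets and periodic orbits near the bifurcation}\label{results}

We now apply the lemmas to the loop $K$ and to the cycles $L_\beta$, where $\beta=\beta(\alpha)$. The control set containing $x_0$ is denoted by $D_0^{\alpha,\rho}$.

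\subsection{The planar case}

We begin with the two families of control sets of \cite[Theorem 4.1]{CHR}.

\begin{theorem}\label{families}
Suppose that the drift of \eqref{sys} satisfies the assumptions of Theorem \ref{AL}.

(i) Let the rank condition and the inner pair condition hold at $(0,x_0)$. Then for every $\rho>0$ there are a neighborhood $N(\rho)$ of $K$ and $\varepsilon(\rho)>0$ such that
\[
N(\rho)\subset D_0^{\alpha,\rho}\quad\text{for }|\alpha|<\varepsilon(\rho).
\]
If, in addition, $K$ is a maximal chain transitive set and $D_0^{0,\rho}$ is bounded for some $\rho$, then $K=\bigcap_{\rho>0}D_0^{0,\rho}$.

(ii) Let $|\alpha|<\bar\alpha$ and $\sigma_0\beta<0$, and let the inner pair condition hold at $(\alpha,x)$ for all $x\in L_\beta$. Then there are control sets $D_1^{\alpha,\rho}$, $\rho>0$, with
\begin{equation}\label{cycle}
L_\beta\subset\inter D_1^{\alpha,\rho}\quad\text{and}\quad L_\beta=\bigcap\nolimits_{\rho>0}D_1^{\alpha,\rho}.
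\end{equation}
If $\sigma_0<0$, they are invariant for small $\rho$.
\end{theorem}

\begin{proof}
(i) The point $x_0$ is robust by Lemma \ref{krener}. Apply Lemmas \ref{spread} and \ref{shrink}(ii) with $Q=K$.

(ii) If all $f_i(\alpha,\cdot)$ were tangent to $L_\beta$, no trajectory could leave this curve, contrary to the inner pair condition. So at some $x\in L_\beta$ the drift and one of the $f_i$ are linearly independent, and the rank condition holds there. Apply Lemma \ref{krener} to $x$, and then Lemmas \ref{spread} and \ref{shrink}(i) with $Q=L_\beta$.
\end{proof}

Since $N(\rho)$ does not depend on $\alpha$, the merging of the two families, cf.\ \cite[Corollary 4.7]{CHR}, follows at once.

\begin{corollary}
Fix $\rho>0$. If the hypotheses of the first assertion of Theorem \ref{families}(i) and of Theorem \ref{families}(ii) hold and $|\alpha|$ is small enough, then $D_0^{\alpha,\rho}=D_1^{\alpha,\rho}$.
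\end{corollary}

\begin{proof}
For small $\alpha$ one has $L_\beta\subset N(\rho)$. By Lemma \ref{set}, only one control set contains $L_\beta$.
\end{proof}

We turn to the main theorem, \cite[Theorem 4.9]{CHR}. Its proof is independent of Theorem \ref{families}.

\begin{theorem}\label{main}
Suppose that the drift of \eqref{sys} satisfies the assumptions of Theorem \ref{AL} and that the linearization \eqref{lin} is controllable. Then for all $\delta>0$ and $\rho>0$ there is $\varepsilon=\varepsilon(\delta,\rho)\in(0,\bar\alpha)$ with the following properties.

(i) For $|\alpha|<\varepsilon$ there is a unique control set $D_0^{\alpha,\rho}$ with $K\subset\inter D_0^{\alpha,\rho}$. It contains a periodic orbit $P=\varphi^\alpha(\R,q,u)$, with periodic $u\in\cU^\rho$, such that $d_H(P,K)<\delta$.

(ii) For $\alpha$ in the nonvoid open interval $A:=\{\alpha\mid|\alpha|<\varepsilon,\ \sigma_0\beta(\alpha)>0\}$, the uncontrolled equation has no homoclinic orbit and no periodic solution other than $x_\alpha$ in the neighborhood $U_0$, which is independent of $\delta$ and $\rho$.
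\end{theorem}

\begin{proof}
By Lemma \ref{linear} there is an open neighborhood $V\subset\mathbf B(x_0,\delta/2)$ of $x_0$ in which, for all small $\alpha$, any point can be steered to any other within $\mathbf B(x_0,\delta/2)$. Lemmas \ref{set} and \ref{spread} give the control set with $K\subset\inter D_0^{\alpha,\rho}$.

Choose $q\in\Gamma_0$ and $T>0$ such that $\psi^0(t,q)\in V$ for $t\le0$ and for $t\ge T$. For all small $\alpha$,
\[
p:=\psi^\alpha(T,q)\in V\quad\text{and}\quad\|\psi^\alpha(t,q)-\psi^0(t,q)\|<\delta\ \text{ for }t\in[0,T].
\]
Use the control $0$ from $q$ to $p$, steer from $p$ back to $q$ within $\mathbf B(x_0,\delta/2)$, and repeat. The resulting periodic orbit $P$ meets $V$, so $P\subset C^{\alpha,\rho}(x_0)\subset D_0^{\alpha,\rho}$. The arcs of $P$ and $K$ traced from $q$ during $[0,T]$ are $\delta$-close. The remaining parts of both sets lie in $\mathbf B(x_0,\delta/2)$, which contains their common point $q$. Hence $d_H(P,K)<\delta$, proving (i).

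The set $A$ is a nonvoid open interval because $\beta$ is strictly monotone with $\beta(0)=0$. Assertion (ii) is now Theorem \ref{AL}(ii).
\end{proof}

\begin{remark}\label{quant}
An interval $A$ that works for $\rho$ works for all larger control ranges. The wording of \cite[Theorem 4.9]{CHR} suggests that one $A$ also works for all smaller ones, whereas the proof there produces an interval $(0,\alpha_2(\rho))$. The dependence on $\rho$ is unavoidable, even if $U_0$ is replaced by another neighborhood $U_1$ of $K$.

Indeed, let $2\delta<\operatorname{diam}K$, and let the closed $\delta$-neighborhood $K_\delta$ of $K$ lie in $U_0\cap U_1$. Fix $|\alpha|<\bar\alpha$, and suppose that orbits $P$ as in (i) exist for a sequence $\rho_n\to0$. Their diameters are at least $\operatorname{diam}K-2\delta$, so they accumulate at a point $z\ne x_\alpha$. By \eqref{gron}, the whole uncontrolled orbit of $z$ lies in $K_\delta$. By the Poincar\'e--Bendixson theorem, each of its two limit sets is $\{x_\alpha\}$ or contains a periodic or homoclinic orbit. In every case $K_\delta$ contains a periodic or homoclinic orbit, so (ii) fails for this $\alpha$.
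\end{remark}

\subsection{The three-dimensional case}

The lemmas hold in every dimension, and this yields the following counterpart of \cite[Theorems 4.11--4.13]{CHR}.

\begin{theorem}\label{dim3}
Let $d=3$, and let the drift undergo one of the bifurcations in Section \ref{three}.

(i) Theorem \ref{families}(i) remains valid. If \eqref{lin} is controllable, so does Theorem \ref{main}(i), on both sides of the bifurcation.

(ii) Let the rank condition hold at $(0,x_0)$. Let $|\alpha|$ be small and such that $L_\beta$ exists, and let the inner pair condition hold along $L_\beta$. Then there are control sets with $L_\beta\subset\inter D_1^{\alpha,\rho}$ for all $\rho>0$. If $\sigma_0<0$, then \eqref{cycle} holds and these sets are invariant for small $\rho$. If $\sigma_0>0$, then \eqref{cycle} holds provided that $L_\beta$ is a maximal chain transitive set and one of the sets $D_1^{\alpha,\rho}$ is bounded.
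\end{theorem}

\begin{proof}
The proofs of Theorems \ref{families}(i) and \ref{main}(i) use only that $\Gamma_0$ is homoclinic to $x_0$ and the stated hypotheses on the control system. In (ii), the cycle passes close to $x_0$, so the rank condition holds at one of its points. Apply Lemmas \ref{krener}, \ref{spread}, and \ref{shrink}.
\end{proof}

\section{An example}\label{example}

We show that the two conditions added in Theorem \ref{families}(i) cannot be omitted. Two choices of control vector fields are given for one drift. Both satisfy all printed hypotheses of \cite[Theorem 4.1]{CHR}: the assumptions of Theorem \ref{AL}, the maximal chain transitivity of $K$, the rank condition everywhere for $\alpha=0$, and the inner pair condition everywhere for $\alpha\ne0$.

\medskip\noindent\textbf{The drift.} Let $\chi:\R\to[0,1]$ be smooth, with $\chi(x)=0$ for $x\le-1$ and $\chi(x)=1$ for $x\ge-1/2$. Put
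\[
g(x,y):=(2y,\ 2x-3x^2)+\chi(x)\bigl(x^2-x,\ \tfrac32xy-y\bigr),\qquad
f_0(\alpha,\cdot):=\frac{R_\alpha g}{\sqrt{1+\|g\|^2}},
\]
where $R_\alpha$ is the rotation by the angle $\alpha$. For $x\ge-1/2$ the field $g$ is Sandstede's example \cite{San}, which is also used in \cite{CHR}. The origin $x_0$ is a saddle with eigenvalues $1$ and $-3$.

The function $H=x^2(1-x)-y^2$ satisfies $\nabla H\cdot g=\chi(x)(3x-2)H$, so the curve $y=\pm x\sqrt{1-x}$ is invariant for $\alpha=0$. On it, the first component of $g$ is $x\sqrt{1-x}\,(\pm2-\chi(x)\sqrt{1-x})$, whose last factor does not vanish, and $g(1,0)\ne0$. Hence the curve consists of a homoclinic loop $K$ in $x\ge0$ and two unbounded separatrices: an unstable one $\Gamma^u$ in the third quadrant and a stable one $\Gamma^s$ in the second. The Melnikov integrand \cite[(6.25)]{Kuz} is a positive multiple of $\det(f_0,\partial_\alpha f_0)=\|f_0\|^2$. Thus $\beta'(0)\ne0$, and Theorem \ref{AL} applies.

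Let $M\supset K$ be chain transitive for $\alpha=0$. On $S:=\{x\le-1,\ y\le-1\}$ both components of $f_0$ are negative. The first is bounded away from zero where $x\ge-2$, and the second where $y\ge-2$. So there is $T$ such that $\psi^0(t,S)\subset\{x\le-2,\ y\le-2\}$ for $t\ge T$. No $(1,T)$-chain leaves $S$, and therefore $M\cap S=\varnothing$.

Let $\Delta$ be the closed disc bounded by $K$. Every point near $K$ outside $\Delta\cup\Gamma^s$ follows $\Gamma^u$ into $S$, after at most one turn along $\Gamma_0$. Hence $M\subset\Delta\cup\Gamma^s$ near $K$. Since $\sigma_0<0$, the loop is asymptotically stable from the inside \cite[Chapter 13]{SSTC}, and so also relative to $\Delta\cup\Gamma^s$. Chains in $M$ that start in $K$, with small $\varepsilon$ and large $T$, thus stay in any prescribed neighborhood of $K$. It follows that $M=K$.

\medskip
In both cases below, $U$ is the closed unit disc, and solutions exist for all times because the fields grow at most linearly. For any $\alpha$ at which $f_1,f_2$ span the plane everywhere, the rank and inner pair conditions hold. Indeed, every curve $C^1$-close to an uncontrolled arc is then a controlled trajectory.

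\medskip\noindent\textbf{Boundedness.} Take $f_1=(r,0)$ and $f_2=(0,r)$ with $r=\sqrt{1+x^2+y^2}$. Both conditions hold for all $\alpha$, including $\alpha=0$. Since $\|f_0\|<1$, every direction is that of an admissible velocity in the connected region $\{r>1/\rho\}$, and any two points of this region can be joined. The separatrix $\Gamma^u$ leads from every neighborhood of the robust point $x_0$ into the region, and $\Gamma^s$ leads back. Hence $\Gamma^u\subset D_0^{0,\rho}$ for every $\rho$, and $\bigcap_\rho D_0^{0,\rho}\ne K$.

\medskip\noindent\textbf{The inner pair condition at $\alpha=0$.} Take $f_1=(1,1)$ and $f_2=(\tanh(\alpha^2+(x-y)^2),0)$. These fields span the plane everywhere if $\alpha\ne0$. For $\alpha=0$ they do so off the diagonal, while on the diagonal
\begin{equation}\label{diag}
\dot x-\dot y=\frac{(3-\chi(x)/2)\,x^2}{\sqrt{1+\|g\|^2}}\ge0\quad\text{for every control.}
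\end{equation}
Thus $f_0$ and $f_1$ are independent on the diagonal except at $x_0$. There the expression in \eqref{diag} has second derivative $5$, so $f_1$ and $[f_1,[f_1,f_0]]$ are independent. The rank condition therefore holds everywhere. But by \eqref{diag} no trajectory leaves the half-plane $x\ge y$. A control set containing $x_0$ lies in this half-plane and cannot have $x_0$ in its interior.

\section{Conclusions and open questions}\label{end}

The controlled periodic orbits of \cite{CHR} come from a local property at the equilibrium, which persists under changes of $\alpha$ and is carried around the loop by the drift. Their construction uses neither hyperbolicity nor the dimension. In particular, the proof of Theorem \ref{main}(i) also applies to a saddle-focus with $\sigma_0>0$ and controllable linearization, a case not treated in \cite{CHR}. We have not determined how the infinitely many cycles of that case are distributed among control sets as $\rho\to0$. Nor have we determined the optimal size of $\varepsilon(\delta,\rho)$.

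\end{document}
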